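# Learning Best Responses to Smoothed Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Jin and Yu (2020) showed that Nash equilibria of zero-sum Markov games can be learned efficiently, whereas learning a best response to a fixed opponent with memory is as hard as learning parity with noise. Later work showed that it can also require exponentially many episodes. We prove that neither obstacle survives a small random perturbation.

Let the opponent have $M$ hidden memory states with arbitrary stochastic dynamics, which may react to the learner. Perturb only its action probabilities, once, by random amounts of size $\sigma$. In any game with $S$ states, $A$ and $B$ actions and horizon $H$, an $\epsilon$-approximate best response can then be learned from $(MSAB)^{\mathcal O(\log^2H)}/(\sigma\epsilon)^2$ episodes. The factor $(\sigma\epsilon)^{-2}$ is necessary until it reaches the order of $2^H$.

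The result extends to every partially observable Markov decision process or game whose emissions or mean rewards are smoothed. For smoothed hidden Markov models, the running time is also quasi-polynomial. No rank, observability or mixing condition is needed, and the observations may be binary.

## 1 Introduction

A player in a zero-sum game may try to be unexploitable, which leads to a Nash equilibrium. She may instead try to exploit the opponent she actually faces, which leads to a best response. The second goal matters whenever opponents are imperfect, and it is also how trained agents are tested for weaknesses.

Bai, Jin and Yu [4] found that these goals behave very differently in Markov games. Self-play learns an equilibrium in polynomial time. Yet an opponent that remembers a single bit can hide a noisy parity in its moves, which makes learning a best response computationally hard. Liu, Wang and Jin [21] then proved a lower bound of $\Omega(2^H)$ episodes. An opponent with memory can simulate any partially observable Markov decision process (POMDP), including a combination lock that reacts to only one sequence of actions.

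The usual remedy is to assume that observations reveal the hidden state. The one-step form of this assumption needs at least as many observations as hidden states, so it excludes an opponent with two actions and a hundred memory states. The multi-step form assumes a condition number that depends on the unknown dynamics.

Both hard instances rely on an exact coincidence: different memory states produce identical behavior until the last step. Smoothed analysis [24] is designed for hardness of this kind, and it leads to the following question.

> **Can every finite-memory opponent be exploited once its action probabilities are slightly perturbed?**

We show that the answer is yes, with quasi-polynomially many episodes. An adversary may choose the memory dynamics, and the perturbation may be too small to change the value of any policy noticeably.

### 1.1 Our contributions

- We give an algorithm that learns any smoothed POMDP with $Z$ hidden states, $A$ actions and $Y$ observations from $(ZAY)^{\mathcal O(\log^2H)}/(\sigma\epsilon)^2$ episodes (Section 3). The learned model is accurate under all history-dependent policies at once. Only one number per hidden state and step has to be perturbed. As consequences, we learn best responses to smoothed opponents, and we learn Nash equilibria of smoothed partially observable games by self-play.

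- We learn smoothed hidden Markov models (HMMs) in total variation in quasi-polynomial *time*, with arbitrary transitions and any alphabet (Section 4). In the hard game of [4], this gives a quasi-polynomial time best response to every smoothed finite-memory opponent that ignores the learner.

- We prove two limits (Section 5). The factor $(\sigma\epsilon)^{-2}$ cannot be improved. Planning remains NP-hard under smoothing, so the bound on episodes is unlikely to become a bound on time for general opponents.

The main tool is a way to use a *single* random linear measurement of the hidden state. One measurement cannot identify a belief. However, when experiments are arranged in a matrix, it certifies that most linear combinations of them have almost no effect on any hidden state.

Our bounds are quasi-polynomial. We do not know whether polynomial bounds hold.

### 1.2 Related Work

**Playing against an opponent.** Because of the lower bounds in [4, 21, 25], guarantees against arbitrary opponents compare the learner with the Nash value or an empirical version of it [18, 25]. Arora [2] bounds policy regret in terms of an eluder dimension of the model class. We compete with the best history-dependent policy and place no condition on the memory dynamics.

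**Partially observable RL.** General POMDPs require exponentially many episodes [14]. Tractable classes include revealing POMDPs and games [19, 20], observable POMDPs [9], stable predictive state representations [6], and latent MDPs with few contexts [15]. Our analysis does not pass through any of these conditions.

**Generic automata and HMMs.** The closest earlier result is that of Freund et al. [8], who learn deterministic automata with adversarial transitions and random state labels. We study a stochastic version of that model, in which the state is not a function of the history.

HMMs are hard to learn in the worst case and easy under nonsingularity assumptions [11, 22]. When transitions and emissions are both generic, short windows identify the model [1, 12]. Quantitative results with fewer observations than states assume sparse, well-conditioned transitions and polynomially large observation spaces [5, 23]. With conditional queries, arbitrary HMMs are learnable [13, 17]. We use ordinary episodes only.

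*Table 1. Learning with hidden memory.*

| Work | Hidden dynamics | Observations | Guarantee |
|---|---|---|---|
| [4, 21, 22] | arbitrary | arbitrary | noisy-parity hardness; $\Omega(2^H)$ episodes with actions |
| [8] | deterministic | random labels | polynomial time |
| [11, 22] | well conditioned | well conditioned, $Y\ge Z$ | polynomial time (HMMs) |
| [5, 23] | sparse, well conditioned | random or smoothed, size $Z^{\Omega(1)}$ | polynomial time (HMMs) |
| [19] | arbitrary | $k$-step $\alpha$-revealing | episodes polynomial in $A^k$ and $1/\alpha$ |
| **This paper** | **arbitrary** | **smoothed, any $Y\ge2$** | **quasi-polynomial episodes; also time for HMMs** |

## 2 Preliminaries

**Markov games and finite-memory opponents.** A Markov game has $H$ steps, $S$ states, a fixed initial state, $A$ actions for the learner and $B\ge2$ actions for the opponent. The transitions and the rewards $r_h(s,a,b)\in[0,1]$ are unknown. The learner observes states, actions and rewards.

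An opponent with *memory size* $M$ draws a hidden $m_1\in[M]$ at the start of each episode. At step $h$ it plays $b_h\sim\nu_h(\cdot\mid s_h,m_h)$. It then draws $m_{h+1}$ from an arbitrary kernel that depends on $(h,m_h,s_h,a_h,b_h,s_{h+1})$.

Fix two distinct opponent actions $b^+,b^-$ and a number $\sigma\in(0,1]$. The *$\sigma$-smoothed version* of an opponent with action rules $\nu^0$ has the same memory dynamics and the action rules

$$\nu_h(\cdot\mid s,m)=(1-\sigma)\,\nu^0_h(\cdot\mid s,m)+\sigma\big(\omega_{h,s,m}\mathbf 1_{b^+}+(1-\omega_{h,s,m})\mathbf 1_{b^-}\big).\tag{1}$$

The numbers $\omega_{h,s,m}$ are independent and uniform on $[0,1]$. They are drawn once, before learning, and are never revealed.

**POMDPs.** A POMDP has hidden states $[Z]$, an initial distribution $u_1\in\mathbb R^Z$, an action set $\mathcal A$ of size $A$ and an observation set $\mathcal Y$ of size $Y$. Let $\Sigma=\mathcal A\times\mathcal Y$. The dynamics are given by the matrices

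$$T_h(a,y)[z',z]=\Pr(y_h=y,\ z_{h+1}=z'\mid z_h=z,\ a_h=a).$$

For a word $w\in\Sigma^I$ on an interval $I=[l,r)=\{l,\dots,r-1\}$, write $T(w)=T_{r-1}(w_{r-1})\cdots T_l(w_l)$.

A policy $\pi$ on $I$ chooses each action from the history within $I$, and $\pi(w)$ denotes the product of its action probabilities along $w$. A full trajectory $w$ has probability $\pi(w)P(w)$, where $P(w)=\mathbf 1^\top T(w)u_1$. An HMM is a POMDP with $A=1$.

**Smoothing.** Fix a known action $a^\circ$ and a known function $\chi:\mathcal Y\to[0,1]$, and define

$$g_h(z)=\mathbb E[\chi(y_h)\mid z_h=z,\ a_h=a^\circ].$$

**Definition 1 (smoothed POMDP).** A randomly drawn POMDP is *$\sigma$-smoothed* if, for all $h$ and $z$, the number $g_h(z)$ has density at most $1/\sigma$ conditionally on $u_1,T_1,\dots,T_{h-1}$ and $(g_h(z'))_{z'\ne z}$.

The definition covers independent perturbations of the emission probabilities. It also covers perturbations of the mean rewards alone. For this, include in $y_h$ a *reward bit*, that is, a coin whose bias is the reward received, and let $\chi$ return that bit.

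Playing against the opponent (1) is a $\sigma$-smoothed POMDP. Take $z_h=(s_h,m_h)$, let $y_h$ consist of $b_h$, $s_{h+1}$ and the reward bit, and let $\chi$ indicate that $b_h=b^+$. Then $Z=SM$ and $Y=2SB$.

**Tests.** A *test* on $I$ is a function $\phi(w)=\pi(w)c(w)$, where $\pi$ is a policy and $c:\Sigma^I\to[-1,1]$ is a score. Running the test means following $\pi$ and recording the score. For tests on consecutive intervals, $\phi\otimes\phi'$ runs one after the other and multiplies the scores.

For $f:\Sigma^I\to\mathbb R^d$, define

$$\langle\phi,f\rangle=\sum_w\phi(w)f(w),\qquad \|f\|=\max_\pi\sum_w\pi(w)\|f(w)\|_1 .$$

Let $T(\phi)=\sum_w\phi(w)T(w)$, so that $T(\phi\otimes\phi')=T(\phi')T(\phi)$. For a test $x$ on $[1,l)$, write $u_x=T(x)u_1$. The score of $x$ has mean $\mathbf 1^\top u_x$. If we then play $a^\circ$ and multiply the score by $\chi(y_l)$, the mean becomes $g_l^\top u_x$.

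**Learning objective.** A policy is an *$\epsilon$-approximate best response* if its expected total reward is within $\epsilon$ of the maximum over all history-dependent policies. We obtain one from a function $\hat P$ with small $\|\hat P-P\|$. Probabilities are over the perturbation, the episodes and the learner's randomness. Throughout, $\epsilon,p\in(0,1]$ and $L=\lceil\log_2(2H)\rceil$.

## 3 Learning with Recursive Frames

The algorithm searches for a short list of tests whose effects on the hidden state determine the effects of all tests.

A *frame* on $I$ is a list $(f_i,\phi_i)_{i\le d}$ of functions $f_i:\Sigma^I\to\mathbb R$ and tests $\phi_i$. Its *size* is $d$, and its *error* on $u\in\mathbb R^Z$ is

$$\Big\|\,T(\cdot)u-\sum_if_i(\cdot)\,T(\phi_i)u\,\Big\|.$$

The learner knows $f_i$ and $\phi_i$, but never learns the vectors $T(\phi_i)u$. A frame is *$\delta$-dual* for a space $\mathcal V$ if the $f_i$ form a basis of $\mathcal V$ and

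$$\|f_i\|\le3,\qquad |\langle\phi_i,f_j\rangle-\mathbb I\{i=j\}|\le\delta\quad\text{for all }i,j.$$

The *trivial frame* on an empty interval is the single pair $(1,1)$. The *elementary frame* $\mathcal E_h$ on step $h$ has $f_i=\phi_i=\mathbf 1_i$ for each $i\in\Sigma$. Both have error zero. The product of frames on consecutive intervals is $(f_i\otimes f'_j,\phi_i\otimes\phi'_j)_{i,j}$.

---

**Algorithm 1.** $\mathrm{Build}(l,r,X)$, where $X$ is a list of tests on $[1,l)$

1. If $l=r$, return the trivial frame.
2. Set $k=l+\lfloor(r-l)/2\rfloor$.
3. Set $(f,\phi)=\mathrm{Build}(l,k,X)$.
4. Set $(f',\phi')=\mathrm{Build}\big(k,\,r-1,\,(x\otimes\phi_i)_{x\in X,\,i}\big)\otimes\mathcal E_{r-1}$.
5. For each $x\in X$ and each $i,j$, run $x\otimes\phi_i\otimes\phi'_j$ followed by $a^\circ$ for $N$ episodes. Let $\hat F^x[i,j]$ be the average of the score times $\chi(y_r)$. Ignore all steps after $r$.
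6. Place the matrices $\hat F^x$ side by side, and let $\Pi$ project onto the top $Z^2$ left singular vectors. Stack them vertically, and let $\Pi'$ project onto the top $Z$ right singular vectors. Use the identity when the dimension is smaller.
7. Set $\mathcal V=\big\{\sum_{i,j}C[i,j]\,f_i\otimes f'_j:\ (\mathrm I-\Pi)\,C\,(\mathrm I-\Pi')=0\big\}$.
8. Return a $\delta$-dual frame for $\mathcal V$.

---

**Algorithm part I: learning frames.** Multiplying two frames squares the size, so the product must be pruned. The effects of the product tests on hidden state $z$ at step $r$ form a matrix

$$C^{x,z}[i,j]=\big(T(\phi'_j)T(\phi_i)u_x\big)(z).$$

We must preserve all $Z$ of these matrices. Line 5 measures only one combination of them, namely $F^x=\sum_zg_r(z)C^{x,z}$. The next lemma shows that this is enough.

**Lemma 2.** Let $F_0$ and $C$ be real matrices of the same shape, with $\operatorname{rank}C\le Z$, and let $\theta,\delta>0$. Call $t\in\mathbb R$ *bad* if there are unit vectors $v,v'$ with

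$$\|v^\top(F_0+tC)\|_2\le\theta,\qquad\|(F_0+tC)v'\|_2\le\theta,\qquad|v^\top Cv'|>\delta .$$

The bad numbers have Lebesgue measure at most $4Z^2\theta/\delta$.

This is a quantitative form of an observation of Flanders [7]: in a linear space of matrices, every element maps the kernel of a maximum-rank element into its image. The bound involves no singular value gap.

Applied with $t=g_r(z)$, the lemma says that a block on which $F^x$ nearly vanishes from both sides is negligible in every $C^{x,z}$. Line 7 deletes that block. The frame size then grows by a polynomial factor at each of the $L$ levels of the recursion. Line 8 chooses new tests for the remaining space, and this is where exploration happens.

We use the parameters

$$n=2Z^2AY,\quad D=n^{L+1},\quad\delta=\frac{\epsilon}{2(64D^4)^L},\quad\xi=\frac{p\sigma\delta}{32D^{2L+4}},\quad N=\Big\lceil\frac2{\xi^2}\log\frac{8D^{L+3}}p\Big\rceil.\tag{2}$$

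**Algorithm part II: extracting a model.** Let $(f,\phi)=\mathrm{Build}(1,H,(1))\otimes\mathcal E_H$, where $(1)$ lists only the test on the empty interval. Run each $\phi_i$ for $N$ episodes, and let $\hat v_i$ be its average score. Output $\hat P=\sum_i\hat v_if_i$.

**Lemma 3.** In a $\sigma$-smoothed POMDP, the following hold together with probability at least $1-p/2$.

- Every empirical average is within $\xi$ of its mean.
- For $0\le j\le L$, every call $\mathrm{Build}(l,r,X)$ with $r-l<2^j$ returns a frame of size at most $n^j$. Its error on $u_x$ is at most $(64D^4)^j\delta$ for every $x\in X$.

Our main result follows.

**Theorem 4 (sample complexity of smoothed POMDPs).** In any $\sigma$-smoothed POMDP, the algorithm uses at most

$$(2ZAY)^{\mathcal O(L^2)}\cdot\frac{\log(2/p)}{(p\sigma\epsilon)^2}\tag{3}$$

episodes. With probability at least $1-p$, its output satisfies

$$\max_\pi\sum_w\pi(w)\,|\hat P(w)-P(w)|\le\epsilon .$$

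**Corollary 5 (best response).** Fix any Markov game and any opponent with memory size $M$. With probability at least $1-p$, an $\epsilon$-approximate best response to its $\sigma$-smoothed version can be learned from

$$(MSAB)^{\mathcal O(L^2)}\cdot\frac{\log(2/p)}{(p\sigma\epsilon)^2}$$

episodes.

In a *partially observable Markov game*, each of several players acts on her own past actions and observations. During self-play, one learner controls all players. She therefore faces a POMDP whose actions are the joint actions, and whose observations are the joint observations together with every player's reward bit.

**Corollary 6 (self-play under partial observability).** Suppose this POMDP is $\sigma$-smoothed. With the number of episodes in (3) and with probability at least $1-p$, self-play learns independent mixed strategies from which no player can gain more than $\epsilon$ by deviating.

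We add three remarks.

First, the perturbation (1) changes every value by at most $H^2\sigma$. With $\sigma=\epsilon/H^2$, the learned policy is therefore also a $3\epsilon$-approximate best response to the unperturbed opponent.

Second, the bounds remain quasi-polynomial when $\sigma$ is quasi-polynomially small.

Third, nothing changes if $y_h$ is emitted from $z_h$ before $a_h$ is chosen. The properties of policies used in Appendix A hold under that convention too.

## 4 Quasi-Polynomial Time for Hidden Markov Models

Line 8 is the only step of Algorithm 1 that optimizes over policies. When $A=1$, a test is just a bounded function, and the best test for a given function is its sign. Line 8 then reduces to estimating sums over exponentially many words. We estimate them with a weighted sampler that is built along with each frame.

Running times count arithmetic operations on real numbers, with singular value decomposition treated as a polynomial-time primitive.

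**Theorem 7 (learning smoothed HMMs).** Given independent trajectories from a $\sigma$-smoothed HMM, one can compute a distribution $\tilde P$ with $d_{\rm TV}(\tilde P,P)\le\epsilon$, with probability at least $1-p$, in time

$$(2ZY)^{\mathcal O(L^2)}\cdot\mathrm{poly}\big(1/(p\sigma\epsilon)\big).$$

Every conditional probability $\tilde P(y_h\mid y_{<h})$ can be evaluated within the same bound.

The theorem applies to play between a smoothed opponent and any fixed Markov policy, in any Markov game. It also gives best responses when planning is easy.

Call an opponent *oblivious* if it ignores the states and the learner's actions. Its smoothed version uses one number $\omega_{h,m}$ for all $s$, and so remains oblivious. Call a game *separable* if its total reward equals

$$R_0(b_{1:H})+\sum_{h=1}^HR_h(a_h,b_{1:H})$$

for known, efficiently computable functions $R_h$ with values in $[0,1]$. Repeated matrix games are separable. So is the hard game of [4] (see Appendix C), and the parity opponent used there is oblivious.

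**Corollary 8.** In a separable game, an $\epsilon$-approximate best response to any $\sigma$-smoothed oblivious opponent with memory size $M$ can be learned with probability at least $1-p$. Learning and executing it take time $(MB)^{\mathcal O(L^2)}\,\mathrm{poly}(A/(p\sigma\epsilon))$.

## 5 Hardness That Survives Smoothing

The first result describes how the worst-case lower bound returns as $\sigma\to0$.

**Theorem 9 (dependence on $\sigma$ and $\epsilon$).** Let $H\ge2$, $\sigma\le1/4$ and $\epsilon\le1/8$. There is a game with $S=1$ and $A=B=2$ with the following property. Suppose a learner uses $K$ episodes and, for every opponent with $M=2$, finds an $\epsilon$-approximate best response to its $\sigma$-smoothed version with probability at least $1/2$. Then

$$K\ge\min\big\{2^{H-3}-2,\ (40\sigma\epsilon)^{-2}\big\}.$$

The second result explains why Corollary 5 bounds episodes rather than time. It adapts a reduction from [21].

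**Proposition 10 (planning).** Suppose that $\epsilon$-approximate best responses to all $\sigma$-smoothed opponents can be learned with probability at least $1/2$, and executed, in time quasi-polynomial in $HMSAB/(\sigma\epsilon)$. Then 3-SAT has a randomized quasi-polynomial time algorithm.

## 6 Conclusion

After a small random perturbation of its action probabilities, any finite-memory opponent can be exploited with quasi-polynomially many episodes. The same argument learns smoothed POMDPs and partially observable games, and it learns smoothed HMMs in quasi-polynomial time.

Two questions remain open. One is whether the bounds can be made polynomial. The other is whether they hold for time-homogeneous models with a single perturbation shared by all steps, since our proof uses fresh randomness at every step.

## Appendix A. Properties of Tests and Frames

We use three facts.

**(F1)** We have $\|T(\cdot)u\|\le\|u\|_1$. When $u$ is a standard basis vector, $\sum_w\pi(w)\|T(w)u\|_1$ is a total probability and equals $1$. The triangle inequality gives the general case.

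**(F2)** We have $\|\langle\phi,f\rangle\|_1\le\|f\|$ for every test $\phi$. In particular, $\|u_x\|_1\le1$. For scalar $f$, equality holds for some test with a deterministic policy and scores $\pm1$.

**(F3)** Let $F(w,w')$ be defined on two consecutive intervals, and suppose $\|F(w,\cdot)\|\le\|f(w)\|_1$ for all $w$. Then $\|F\|\le\|f\|$, because every policy factors as $\pi(w)\pi_w(w')$. In particular, $\|f\otimes f'\|\le\|f\|\|f'\|$.

**Lemma 11 (products).** Suppose $(f,\phi)$ has size $d$, satisfies $\|f_i\|\le3$, and has error at most $\eta$ on $u$. Suppose $(f',\phi')$, on the next interval, has error at most $\eta'$ on every $T(\phi_i)u$. Then their product has error at most $\eta+3d\eta'$ on $u$.

*Proof.* Define the residuals

$$e(w)=T(w)u-\sum_if_i(w)T(\phi_i)u,\qquad e_i(w')=\Big(T(w')-\sum_jf'_j(w')T(\phi'_j)\Big)T(\phi_i)u.$$

The residual of the product frame is $T(w')e(w)+\sum_if_i(w)e_i(w')$. By (F1) and (F3), the first term has norm at most $\eta$, and each other term has norm at most $3\eta'$. ∎

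Appending an elementary frame therefore does not increase the error. It also preserves $\delta$-duality.

The next lemma is the classical construction of an Auerbach basis. It shows that line 8 can always be carried out without using episodes.

**Lemma 12 (existence).** Every nonzero space $\mathcal V$ of real functions on $\Sigma^I$ has a $0$-dual frame.

*Proof.* Let $\psi=(\psi_1,\dots,\psi_d)$ be a basis of $\mathcal V$. Consider the finitely many tests with deterministic policies and scores $\pm1$. By (F2), their vectors $\langle\phi,\psi\rangle$ span $\mathbb R^d$.

Choose $\phi_1,\dots,\phi_d$ among them to maximize $|\det G|$, where $G$ has columns $\langle\phi_i,\psi\rangle$. Put $f=G^{-1}\psi$. Then $\langle\phi_i,f_j\rangle=\mathbb I\{i=j\}$. By Cramer's rule and maximality, $|\langle\phi,f_j\rangle|\le1$ for every test considered. Hence $\|f_j\|\le1$. ∎

**Lemma 13 (changing tests).** Let $(f,\phi)$ be a $\delta$-dual frame of size $d$ for $\mathcal V$, with $d\delta\le1/2$. Let $\|u\|_1\le1$. Suppose $T(\cdot)u=v+e$, where all coordinates of $v$ lie in $\mathcal V$ and $\|e\|\le\eta\le1$. Then the frame has error at most $4d\eta+12d^2\delta$ on $u$.

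*Proof.* Write $\mathcal RF=\sum_if_i\langle\phi_i,F\rangle$. The error is at most $\|e-\mathcal Re\|+\|v-\mathcal Rv\|$. By (F2), the first term is at most $(1+3d)\eta$.

For the second term, write $v=\sum_jf_jc_j$ with $c_j\in\mathbb R^Z$, and let $\kappa=\max_j\|c_j\|_1$. Duality gives $\|\langle\phi_i,v\rangle-c_i\|_1\le d\delta\kappa$. Since $\|v\|\le2$, we get $\kappa\le2+\kappa/2$, and so $\kappa\le4$. Therefore $\|v-\mathcal Rv\|\le3d\cdot4d\delta$. ∎

## Appendix B. Proofs for Section 3

### B.1 The matrix lemma

*Proof of Lemma 2.* Let $\rho=2Z\theta/\delta$. Suppose $t_0,\dots,t_Z$ are bad and pairwise at least $\rho$ apart, with witnesses $v_i,v'_i$. For $i\ne j$,

$$(t_i-t_j)\,v_i^\top Cv'_j=v_i^\top(F_0+t_iC)v'_j-v_i^\top(F_0+t_jC)v'_j .$$

Each term on the right has absolute value at most $\theta$. Hence $|v_i^\top Cv'_j|\le\delta/Z$, while $|v_i^\top Cv'_i|>\delta$.

The $(Z+1)\times(Z+1)$ matrix $(v_i^\top Cv'_j)_{i,j}$ is thus strictly diagonally dominant, and so it is invertible. This contradicts $\operatorname{rank}C\le Z$.

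A maximal $\rho$-separated set of bad numbers therefore has at most $Z$ elements. Every bad number lies within $\rho$ of one of them, so the measure is at most $2Z\rho$. ∎

### B.2 Learning frames

*Proof of Lemma 3.*

**Sizes.** If $r-l<2^j$, both recursive calls have length less than $2^{j-1}$. A matrix $C$ allowed in line 7 satisfies $C=\Pi C+(\mathrm I-\Pi)C\Pi'$. By induction,

$$\dim\mathcal V\le Z^2\cdot AYn^{j-1}+Z\cdot n^{j-1}\le n^j .$$

So the frames in lines 3, 4 and 8, and the final frame, all have size at most $D$. The recursion has depth at most $L$, which gives $|X|\le D^L$. There are $H-1$ calls with $l<r$. We also use $H\le D$ and $Z^2\le D$.

**Sampling error.** The algorithm computes at most $D^{L+3}$ averages. Each uses $N$ fresh samples in $[-1,1]$. By Hoeffding's inequality, all of them are within $\xi$ of their means, except with probability $p/4$.

**Avoiding bad numbers.** Set $\theta=2D^{L+1}\xi$. Fix a call with right endpoint $r$, and consider the moment just before its line 5.

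Every execution of line 5 so far belongs to a call with right endpoint less than $r$. The algorithm has therefore used only the first $r-1$ steps of each episode. These data can be generated from $u_1,T_1,\dots,T_{r-1}$ and independent randomness.

Fix $z$. Condition on those parameters, on that randomness, and on $(g_r(z'))_{z'\ne z}$. The tests and all matrices $C^{x,z'}$ are now fixed, and $g_r(z)$ still has density at most $1/\sigma$. For each $x\in X$ we have $F^x=F_0+g_r(z)C^{x,z}$, with $F_0$ fixed.

The entry $C^{x,z}[i,j]$ is the inner product of $T(\phi_i)u_x\in\mathbb R^Z$ with row $z$ of $T(\phi'_j)$. Hence $\operatorname{rank}C^{x,z}\le Z$, and Lemma 2 applies. A union bound over calls, $x$ and $z$ shows that no $g_r(z)$ is bad, except with probability

$$H\cdot D^L\cdot Z\cdot\frac{4Z^2\theta}{\delta\sigma}\le\frac{8D^{2L+4}\xi}{\delta\sigma}=\frac p4 .$$

From now on, assume that neither failure event occurs.

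**The deleted block is small.** Every column of every $F^x$ lies in the span of the $Z^2$ vectors $(T(\phi_i)[z',z])_i$. The side-by-side matrix $F=[F^x]_x$ therefore has rank at most $Z^2$.

This matrix has at most $D^{L+2}$ entries, so $\|\hat F-F\|_{\rm op}\le\theta/2$. Weyl's inequality gives $\|(\mathrm I-\Pi)\hat F\|_{\rm op}\le\theta/2$. It follows that $\|(\mathrm I-\Pi)F^x\|_{\rm op}\le\theta$.

Similarly, every row of every $F^x$ lies in the span of the $Z$ vectors $((g_r^\top T(\phi'_j))(z'))_j$. The same argument gives $\|F^x(\mathrm I-\Pi')\|_{\rm op}\le\theta$.

Any unit vectors $v\in\ker\Pi$ and $v'\in\ker\Pi'$ thus satisfy the first two conditions in Lemma 2. Since $g_r(z)$ is not bad,

$$E^{x,z}:=(\mathrm I-\Pi)\,C^{x,z}\,(\mathrm I-\Pi')\quad\text{satisfies}\quad\|E^{x,z}\|_{\rm op}\le\delta.\tag{4}$$

**Induction on $j$.** The case $j=0$ is trivial. Let $j\ge1$ and $\eta=(64D^4)^{j-1}\delta$. The frame in line 3 has error at most $\eta$ on $u_x$. The frame in line 4 has error at most $\eta$ on each $u_{x\otimes\phi_i}=T(\phi_i)u_x$.

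By Lemma 11, $T(\cdot)u_x$ is within $4D\eta$ of the function whose coordinate $z$ is

$$\sum_{i,i'}C^{x,z}[i,i']\,f_i\otimes f'_{i'} .$$

Replacing each $C^{x,z}$ by $C^{x,z}-E^{x,z}$ moves every coordinate into $\mathcal V$. By (4) and (F3), this changes the function by at most $Z\cdot D^2\cdot9\delta\le9D^3\delta$.

Since $4D\eta+9D^3\delta\le1$ and $D\delta\le1/2$, Lemma 13 applies. The returned frame has error at most

$$4D(4D\eta+9D^3\delta)+12D^2\delta\le16D^2\eta+48D^4\delta\le(64D^4)^j\delta.\qquad∎$$

### B.3 Models and policies

*Proof of Theorem 4.* We have $H-1<2^L$. On the event of Lemma 3, the final frame therefore has error at most $\epsilon/2$ on $u_1$. Summing over hidden states gives

$$\Big\|P-\sum_if_i\,\mathbf 1^\top T(\phi_i)u_1\Big\|\le\epsilon/2 .$$

Replacing the means by the averages $\hat v_i$ adds at most $3D\xi\le\epsilon/2$. The number of episodes is at most $D^{L+3}N$. By (2), this is $D^{\mathcal O(L)}\log(2/p)/(p\sigma\epsilon)^2$, which gives (3). ∎

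*Proof of Corollaries 5 and 6.* Apply Theorem 4 with accuracy $\epsilon/(2H)$. The extra factor $4H^2$ is absorbed in (3).

Let $R(w)\in[0,H]$ be the sum of a player's reward bits, and set $\hat V(\pi)=\sum_w\pi(w)\hat P(w)R(w)$. For every policy $\pi$, this is within $\epsilon/2$ of the true value.

For Corollary 5, return a maximizer of $\hat V$. Every policy of the game is a policy of the POMDP, because the rewards are functions of the observed states and actions. Conversely, the learner can execute any policy of the POMDP by drawing the reward bits herself.

For Corollary 6, every profile of pure strategies induces a policy of the POMDP. The estimates define a finite normal-form game whose payoffs are within $\epsilon/2$ of the true ones. Return a mixed Nash equilibrium of that game. ∎

## Appendix C. Proofs for Section 4

In C.1 and in the proof of Theorem 7 we have $A=1$, so $\|\cdot\|$ is the $\ell_1$ norm.

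We use the following result of Awerbuch and Kleinberg [3]. Let a compact set $\mathcal W$ span $\mathbb R^d$, and suppose an oracle maximizes $|c^\top v|$ over $v\in\mathcal W$ for any given $c$. With $\mathrm{poly}(d)$ operations and oracle calls, one can find $v_1,\dots,v_d\in\mathcal W$ such that every element of $\mathcal W$ is a linear combination of them with coefficients in $[-2,2]$.

### C.1 Implementing line 8

Write $f(w)\in\mathbb R^d$ for the vector of functions of a frame of size $d$. A *sampler* for the frame returns a word $w$ and a weight $\lambda\ge0$ such that

$$\mathbb E[\lambda\,\mathbb I\{w=w_0\}]=1\ \text{ whenever }f(w_0)\ne0,\qquad\mathbb E\big[\lambda^2\|f(w)\|_1^2\big]\le10d^2.\tag{5}$$

For the trivial frame, return the empty word with weight $1$. To append an elementary frame, append a uniform letter and multiply $\lambda$ by $Y$.

Suppose the frames in lines 3 and 4 are $\delta$-dual and have samplers. We construct a $\delta$-dual frame for $\mathcal V$ together with a sampler.

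**A well-conditioned basis.** Let $C_1,\dots,C_d$ be a Frobenius-orthonormal basis of the matrices allowed in line 7. Put $\psi_k(w,w')=f(w)^\top C_kf'(w')$.

The matrices $G=(\langle\phi_i,f_k\rangle)_{i,k}$ and $G'=(\langle\phi'_j,f'_k\rangle)_{j,k}$ are within $D\delta\le1/2$ of the identity in operator norm. For $c\in\mathbb R^d$, the values of the product tests on $c^\top\psi$ form the matrix $G(\sum_kc_kC_k)G'^\top$. This matrix has at most $D^2$ entries and Frobenius norm at least $\|c\|_2/4$. By (F2),

$$\|c^\top\psi\|\ge\|c\|_2/(4D).\tag{6}$$

Run the two samplers independently, concatenate the words, and multiply the weights. The resulting pair $(W,\Lambda)$ satisfies the first condition of (5) wherever $\psi\ne0$. Since $\|\psi\|_2\le\|f\|_1\|f'\|_1$ pointwise, we also have $\mathbb E[\Lambda^2\|\psi(W)\|_2^2]\le100D^4$.

**Estimating all sign tests.** Let $\phi_c=\operatorname{sgn}(c^\top\psi)$, with $\operatorname{sgn}0=1$. From $N'$ independent pairs $(W_t,\Lambda_t)$, define

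$$\hat v(c)=\frac1{N'}\sum_{t=1}^{N'}\Lambda_t\,\phi_c(W_t)\,\psi(W_t).$$

This is an unbiased estimate of $\langle\phi_c,\psi\rangle$. By Sauer's lemma, the tests $\phi_c$ take at most $(N'+1)^D$ sign patterns on the sample. Symmetrization and Massart's finite class lemma give, for each coordinate $k$,

$$\mathbb E\sup_c|\hat v_k(c)-\langle\phi_c,\psi_k\rangle|\le20D^2\sqrt{2\log\big(2(N'+1)^D\big)/N'} .$$

Set $\gamma=\delta/(16D)$. By Markov's inequality, some $N'=\mathrm{poly}(D/(\delta p))$ ensures

$$\sup_c\|\hat v(c)-\langle\phi_c,\psi\rangle\|_2\le\gamma$$

with probability at least $1-p/(2H)$. Assume this event. With (6), it gives

$$c^\top\hat v(c)\ge\|c^\top\psi\|-\gamma\|c\|_2\ge\|c\|_2/(8D).\tag{7}$$

**The new frame.** By (7), the finite set $\mathcal W=\{\hat v(c):c\in\mathbb R^d\}$ spans $\mathbb R^d$. The maximum of $|c^\top v|$ over $\mathcal W$ is attained at $\hat v(c)$, so the oracle of [3] is available.

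Let $\hat G$ have the $d$ selected vectors as its columns, and let $\phi^{\rm new}_i$ be the corresponding tests. Let $c_j^\top$ be row $j$ of $\hat G^{-1}$, and put $f^{\rm new}_j=c_j^\top\psi$.

We have $|c_j^\top v|\le2$ for all $v\in\mathcal W$, so (7) gives $\|c_j\|_2\le16D$. Therefore

$$\|f^{\rm new}_j\|\le2+16D\gamma\le3,\qquad|\langle\phi^{\rm new}_i,f^{\rm new}_j\rangle-\mathbb I\{i=j\}|\le16D\gamma=\delta .$$

**The new sampler.** We resample as in divide-and-conquer particle methods [16]. Draw $J=25600D^8$ fresh pairs $(W_t,\Lambda_t)$. Let $\tau_t=\Lambda_t\|f^{\rm new}(W_t)\|_1$, and let $\bar\tau$ be their average.

Select $t$ with probability proportional to $\tau_t$, and return $W_t$ with weight $\bar\tau/\|f^{\rm new}(W_t)\|_1$. If all $\tau_t$ vanish, return any word with weight $0$.

Fix $w_0$ with $f^{\rm new}(w_0)\neq0$. Given the draws, the expected weight placed on $w_0$ is $J^{-1}\sum_t\Lambda_t\mathbb I\{W_t=w_0\}$, which has mean $1$. This is the first condition of (5).

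For the second condition, note that $\mathbb E\tau_t=\sum_j\|f^{\rm new}_j\|\le3d$. Also $\tau_t\le16D^2\Lambda_t\|\psi(W_t)\|_2$, so $\mathbb E\tau_t^2\le J$. Hence $\mathbb E\bar\tau^2\le9d^2+1\le10d^2$.

### C.2 Learning the distribution and responding to it

*Proof of Theorem 7.* Run the algorithm with accuracy $\epsilon/H$, implementing line 8 as above. All executions of line 8 succeed, except with probability $p/2$. They use only the learner's own randomness, so the proof of Lemma 3 applies up to the first failure. We obtain $\|\hat P-P\|\le\epsilon/H$ with probability at least $1-p$.

Each vector $f$ is a linear image of the tensor product of its children's vectors. This is a hierarchical tensor representation [10]. Values of functions and tests can be computed bottom-up in time $\mathrm{poly}(D)$. The same holds for the marginals $\hat P(y_{\le h})=\sum_{y_{>h}}\hat P(y)$.

A sampler makes $2J$ calls to samplers one level down, so one sample costs $D^{\mathcal O(L)}$ operations. This gives the stated running time, and we abort any run that exceeds it.

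Define $\tilde P(y_h\mid y_{<h})$ to be proportional to $\max\{\hat P(y_{\le h}),0\}$, or uniform if all these numbers vanish. For nonnegative vectors $\alpha$ and $\beta\ne0$,

$$\big\|\alpha-\|\alpha\|_1\,\beta/\|\beta\|_1\big\|_1\le2\|\alpha-\beta\|_1 .$$

When $\beta=0$, the same bound holds with any distribution in place of $\beta/\|\beta\|_1$. Consequently, for each $h$,

$$\mathbb E_{y_{<h}\sim P}\big\|P(\cdot\mid y_{<h})-\tilde P(\cdot\mid y_{<h})\big\|_1\le2\|\hat P-P\| .$$

Summing over $h$ gives $d_{\rm TV}(P,\tilde P)\le H\|\hat P-P\|\le\epsilon$. ∎

*Proof of Corollary 8.* The sequence $b_{1:H}$ is a $\sigma$-smoothed HMM with $Z=M$ and $Y=B$. Learn it to total variation $\epsilon/(4H)$. Replacing the opponent by $\tilde P$ changes every value by at most $\epsilon/4$.

Under $\tilde P$, it is optimal to choose $a_h$ to maximize $\mathbb E[R_h(a,b_{1:H})\mid b_{<h}]$. Estimate these expectations from $J'=\lceil4AH^2/\epsilon^2\rceil$ sampled continuations, and play the empirical maximizer. Each estimate has variance at most $1/(4J')$. The expected loss per step is therefore at most $\sqrt{A/J'}\le\epsilon/(2H)$. Against the true opponent, the total loss is at most $\epsilon$. ∎

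**The game of [4] is separable.** Its states and actions are bits, and $s_1=0$. The next state is $a_h$ if $b_h=1$, and the state is unchanged otherwise. The only reward is $\mathbb I\{s_H=b_H\}$, which equals

$$\mathbb I\{b_1=\dots=b_H=0\}+\sum_{h<H}\mathbb I\{b_h=1,\ b_{h+1}=\dots=b_{H-1}=0,\ a_h=b_H\}.$$

## Appendix D. Proofs for Section 5

Both proofs use the game with one state, $A=B=2$, and the single reward $\mathbb I\{b_H=b^+\}$.

*Proof of Theorem 9.* Draw a password $a^\star\in\{0,1\}^{H-1}$ uniformly. The opponent starts with memory $1$ with probability $q=4\epsilon$, and otherwise with memory $0$. After any step with $a_h\ne a^\star_h$, the memory becomes $0$ for the rest of the episode. Before smoothing, the opponent plays uniformly at steps $h<H$, and plays $b^+$ at step $H$ exactly when its memory is $1$.

Condition on the perturbation, and write $g_h(m)=\nu_h(b^+\mid m)$. For $h<H$, we have $g_h(m)\in[3/8,5/8]$ and $|g_h(1)-g_h(0)|\le\sigma$. Also $g_H(1)-g_H(0)\ge1/2$.

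Let $\rho_\mu(a)$ be the probability that a policy $\mu$ plays the sequence $a$ when the memory is held at $1$. The value of $\mu$ is

$$g_H(0)+q\,(g_H(1)-g_H(0))\,\rho_\mu(a^\star).$$

An $\epsilon$-approximate best response must therefore have $\rho_\mu(a^\star)\ge1/2$. For a fixed $\mu$, at most two passwords satisfy this.

Let $\mathcal G$ be the event that the learner plays $a^\star$ in some episode, or outputs $\mu$ with $\rho_\mu(a^\star)\ge1/2$. Consider two other joint laws of the password and the transcript.

- Under $\mathbb Q_1$, the opponent uses $g_H(0)$ at the last step, whatever its memory. This changes nothing until the password is played, so $\mathbb Q_1(\mathcal G)\ge1/2$.
- Under $\mathbb Q_0$, the memory is always $0$. The transcript is then independent of $a^\star$, so $\mathbb Q_0(\mathcal G)\le(K+2)2^{1-H}$.

In a given episode, let $\tau$ be the first step with $a_h\ne a_h^\star$, capped at $H-1$. The likelihood ratio of $\mathbb Q_1$ to $\mathbb Q_0$ for that episode is $1+q(\Lambda-1)$, where

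$$\Lambda=\prod_{h\le\tau}\frac{\nu_h(b_h\mid1)}{\nu_h(b_h\mid0)} .$$

Under $\mathbb Q_0$, the variable $\tau$ is independent of the transcript and is dominated by a geometric variable with parameter $1/2$. Each factor of $\Lambda$ has mean $1$ and second moment at most $1+\kappa$, where $\kappa=64\sigma^2/15\le4/15$. Thus $\mathbb E\Lambda=1$ and

$$\operatorname{Var}\Lambda\le\sum_{t\ge1}2^{-t}(1+\kappa)^t-1=\frac{2\kappa}{1-\kappa}\le12\sigma^2 .$$

Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we get $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le192K\sigma^2\epsilon^2$. Pinsker's inequality gives

$$1/2\le(K+2)2^{1-H}+10\sigma\epsilon\sqrt K .$$

One of the two terms on the right is at least $1/4$, which proves the claim. ∎

*Proof of Proposition 10.* Take a formula with $H-1$ variables and $c$ clauses, and read the learner's first $H-1$ actions as an assignment. The opponent draws a hidden clause uniformly and remembers whether it has been satisfied, so $M=2c$. It plays $b^-$ before step $H$, and plays $b^+$ at step $H$ exactly when its clause is satisfied.

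Set $\epsilon=1/(4c)$ and $\sigma=1/(8cH)$. Draw the perturbation and simulate the learner. The total reward lies in $[0,1]$, so smoothing changes every value by at most $H\sigma$.

Suppose the formula is satisfiable and the learner succeeds. Its policy then has value at least $1-\epsilon-2H\sigma=1-1/(2c)$ against the unperturbed opponent. The assignment it plays against that opponent is independent of the hidden clause. It therefore violates at most $1/2$ clauses in expectation, and satisfies the formula with probability at least $1/2$. ∎
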